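# Sharp probabilities of state transfer and estimation for linear systems with Bernoulli packet dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the input packets of a controllable linear system $(A,B)$ are lost independently with probability $q\in(0,1)$, and let $P(T)$ be the probability that an arbitrary state transfer is possible in $T$ steps. For every non-singular $A$ and any number of inputs, we prove that
$$1-P(T)=\big(c(T)+O(T^{-1/2+\varepsilon})\big)\,T^{d}q^{\theta T},$$
where $\theta$ and $d$ are given by rank conditions and $c$ is positive and periodic. The exponent $1/2$ is optimal. If $A$ is also diagonalizable, then $P(T)$ has an exact closed form for all large $T$; this can fail when $A$ has Jordan blocks. We show that the binomial formula proposed by Dilip for single input systems is false in general. It gives $1-P(T)$ with relative error $O(1/T)$ exactly when no ratio of two distinct eigenvalues of the non-singular matrix $A$ is a root of unity. We also treat singular $A$, state estimation and actuator/sensor placement.

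## I. INTRODUCTION

When a controller reaches its plant through a shared or wireless network, some of its commands never arrive. Whether the plant can still be steered depends on which packets got through. As in [1], [2], we use the switching model
$$x(t+1)=Ax(t)+B\sigma(t)u(t),\qquad A\in\mathbb C^{n\times n},\ B\in\mathbb C^{n\times m}.\tag{1}$$
The variables $\sigma(t)\in\{0,1\}$ are independent and equal $1$ with probability $p\in(0,1)$. Let $P(T)$ be the probability that the realized signal allows an arbitrary state transfer in $T$ steps. Put $q=1-p$, $\rho=p/q$ and
$$\Phi_k(T)=\sum_{i=k}^{T}\binom Ti p^iq^{T-i}.$$

In [1], Dilip studies controllable systems in which $A$ is non-singular and diagonalizable, with eigenvalues of distinct moduli. Theorem 2 of [1] states that for one input any $n$ received packets suffice, so that $P(T)=\Phi_n(T)$. For several inputs, Theorem 4 of [1] gives binomial bounds with two different thresholds: $\lceil n/m\rceil$, and the degree $n_1$ of the minimal polynomial of $A$. An exact enumeration for several inputs and the relaxation of the spectral assumptions are left open there. Moreover, the single input formula and the multi-input lower bound are incorrect as stated (Example 1).

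The closest other results come from Kalman filtering with intermittent observations. Park and Sahai [3] showed that eigenvalues whose ratios are roots of unity govern the critical loss probability. Rohr, Marelli and Fu [4] and Marelli, Sui, Rohr and Fu [5] computed, for each block of such eigenvalues, the exponential decay rate of the probability that the observability matrix is rank deficient. When a power of $A$ is scalar, their finite-state description also determines this probability exactly. Our exponent $\theta$ is in essence their rate, and we take from these papers the idea of splitting time into residue classes.

Jungers, Kundu and Heemels [2] used the Skolem–Mahler–Lech theorem to decide controllability under constrained dropouts. Deterministic conditions for observability from irregular samples are given in [6]. Schlickewei and Viola [7] studied the vanishing of generalized Vandermonde determinants by Diophantine methods related to those used here.

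In this article, we go beyond the exponential rate and determine $1-P(T)$ up to a factor tending to one. For controllable $(A,B)$ with $A$ non-singular, we prove the following.

- For one input, $1-P(T)=(1+O(1/T))(1-\Phi_n(T))$ if and only if no ratio of two distinct eigenvalues is a root of unity. Jordan blocks are allowed (Theorem 1).
- For any number of inputs, $P_0(T-K)\le P(T)\le P_0(T)$ for all $T\ge K$. The same explicit binomial expression $P_0$ appears on both sides, and $K$ does not depend on $p$ (Theorem 2).
- We have $1-P(T)=(c(T)+O(T^{-1/2+\varepsilon}))T^dq^{\theta T}$. For diagonalizable $A$, there is an exact formula for large $T$, and $\sum_T P(T)z^T$ is rational (Theorem 3, the main result).
- The exponent $1/2$ cannot be improved, and rationality can fail without diagonalizability (Example 3).

Section II collects the tools. Section III contains the results on state transfer and estimation, including the case of singular $A$. Section IV applies them to actuator and sensor placement, and Section V lists some open questions.

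## II. PRELIMINARIES

**Definition 1.** The set of *received lags* of $\sigma(0),\dots,\sigma(T-1)$ is
$$S_\sigma=\{t:\ 0\le t<T,\ \sigma(T-1-t)=1\}.$$
For a set $S$ of lags, let $R(S)=\sum_{t\in S}\operatorname{im}A^tB$. Given a subspace $U\subset\mathbb C^n$, we call $S$ *$U$-spanning* if $U+R(S)=\mathbb C^n$. We write $P_U(T)$ for the probability that $S_\sigma$ is $U$-spanning. When $U=0$, we simply say *spanning*.

The controllability Gramian $W_\sigma=\sum_{t\in S_\sigma}A^tBB^*(A^*)^t$ has image $R(S_\sigma)$. Hence an arbitrary state transfer is possible if and only if $S_\sigma$ is spanning, and $P(T)$ is $P_U(T)$ for $U=0$. Other subspaces $U$ are needed in the proofs and for singular $A$.

**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** The matrix $A$ is non-singular.

Assumption 2 allows lags to range over $\mathbb Z$. It is removed in Corollary 2. Dividing $A$ by a scalar does not change $R(S)$, so we may suppose that $1$ is an eigenvalue.

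**Definition 2.** The matrix $A$ is *non-degenerate* if no ratio of two distinct eigenvalues is a root of unity. In all cases, let $N$ be the number of roots of unity in the multiplicative group generated by the ratios of the eigenvalues. Let $\Gamma$ be the group of $N$th powers in that group. It is free abelian of finite rank and contains the eigenvalues of $A^N$.

For $0\le a<N$, *class $a$* is the set $a+N\mathbb Z$. It contains $T_a=\lceil (T-a)/N\rceil$ of the lags $0,\dots,T-1$. We put
$$V_a=R(a+N\mathbb Z)=\sum_{s=0}^{n-1}\operatorname{im}A^{a+Ns}B,\qquad V_J=\sum_{a\in J}V_a .$$

For example, $N=1$ if all eigenvalues are positive, and $N\le2$ if they are real.

**Definition 3.** An *exponential polynomial* on $\mathbb Z^k$ is a finite sum
$$f(s)=\sum_{i\in I}f_i(s)\chi_i(s),\tag{2}$$
where the $f_i$ are non-zero complex polynomials and the $\chi_i:\mathbb Z^k\to\Gamma$ are distinct homomorphisms. It has *complexity* at most $w$ if $|I|\le w$ and all $\deg f_i\le w$.

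A zero $s$ of $f$ is *proper* if no $f_i(s)$ vanishes. A *minimal partition* for a proper zero $s$ is a partition $\mathcal P$ of $I$ such that, in each block, the terms of (2) sum to zero and no non-empty proper subsum does. We put
$$H_{\mathcal P}=\{x\in\mathbb Z^k:\ \chi_i(x)=\chi_j(x)\text{ whenever }i,j\text{ lie in the same block}\}.$$

Every proper zero has a minimal partition, and all its blocks have at least two elements.

Fix classes $a_1,\dots,a_k$, and identify $U$ with a matrix whose columns span it. By the Jordan form, the $n\times n$ minors of
$$\begin{bmatrix}U& A^{a_1+Ns_1}B&\cdots&A^{a_k+Ns_k}B\end{bmatrix}\tag{3}$$
are exponential polynomials in $s$, with complexity bounded in terms of $n$. If $A$ is diagonalizable, their coefficients $f_i$ are constants.

We use four published results.

**Proposition 1** (Schmidt [8]). *For each $w$ there is an integer $Z(w)$ with the following property. Let $\alpha_1,\dots,\alpha_v\in\mathbb C\setminus\{0\}$, with $v\le w$ and no ratio $\alpha_i/\alpha_j$ $(i\ne j)$ a root of unity. Let $f_1,\dots,f_v$ be polynomials of degree at most $w$, not all zero. Then $\sum_i f_i(s)\alpha_i^s$ has at most $Z(w)$ integer zeros.*

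We set $L=Z(n)+1$.

**Proposition 2** (Laurent [9]). *For $f$ as in (2), there is a constant $C_f$ such that*
$$\operatorname{dist}(s,H_{\mathcal P})\le C_f\log(2+|s|)$$
*for every proper zero $s$ and every minimal partition $\mathcal P$ for $s$. If all $f_i$ are constants, this distance is bounded, and the zero set of $f$ is a finite union of cosets of subgroups of $\mathbb Z^k$.*

**Proposition 3** (Pila [10]). *An absolutely irreducible polynomial over $\mathbb Q$ of degree at least two in $k\ge2$ variables has $O(T^{k-3/2+\varepsilon})$ integer zeros of norm at most $T$, for every $\varepsilon>0$.*

A *quasi-polynomial* is a polynomial in $T$ whose coefficients are periodic in $T$.

**Proposition 4** (see Woods [11]). *Let $Y\subset\mathbb N^{k+1}$ be defined by a finite Boolean combination of integer linear inequalities and congruences. If $\#\{s:(s,T)\in Y\}$ is finite for each $T$, then for large $T$ it is a quasi-polynomial with rational coefficients.*

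Below, a *flat* is an affine subspace defined over $\mathbb Q$, and $\varepsilon>0$ is arbitrary. Implied constants may depend on the system, $U$, $p$ and $\varepsilon$, but not on $T$.

**Lemma 1.** *Let $\Lambda\subset\mathbb Z^k$ be a subgroup of rank $e\ge1$, and let $f$ have complexity at most $w$. In a coset of $\Lambda$ on which $f$ is not identically zero, $f$ has $O(T^{e-1})$ zeros of norm at most $T$. The constant depends only on $w$ and $\Lambda$.*

*Proof.* Parametrize the coset by $\mathbb Z^e$. It suffices to show that a non-zero exponential polynomial of complexity at most $w$ has at most $eZ(w)D^{e-1}$ zeros in a product of $e$ intervals of $D$ integers.

For $e=1$ this is Proposition 1, since $\Gamma$ is torsion-free. For $e>1$, fix a value of the last variable for which the function of the other variables is not identically zero. By induction, this function has at most $(e-1)Z(w)D^{e-2}$ zeros, and each of them extends in at most $D$ ways. Every other choice of the first $e-1$ variables extends to a zero in at most $Z(w)$ ways. ∎

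**Lemma 2.** *Let $0\le e<k$. Suppose that $\operatorname{rank}H_{\mathcal P}\le e$ for every minimal partition for every proper zero of $f$. Then there are finitely many flats of dimension $e$ which contain all but $O(T^{e-1}\log^kT)$ of the proper zeros of norm at most $T$.*

*Proof.* If $e=0$, Proposition 2 bounds $|s|$. Let $e\ge1$. Choose distinct rational subspaces $H_1,\dots,H_u$ of dimension $e$ such that each of the groups $H_{\mathcal P}$ in question lies in one of them. Put $\Lambda_i=H_i\cap\mathbb Z^k$ and $F=\prod_i f_i$.

By Proposition 2, the proper zeros of norm at most $T$ lie in $O(\log^kT)$ cosets of the groups $\Lambda_i$. Call a coset *full* if $f$ vanishes identically on it and $F$ does not. By Lemma 1, a coset which is not full contains $O(T^{e-1})$ of these zeros, uniformly in the coset. It remains to show that there are only finitely many full cosets.

Take a full coset of $\Lambda_i$, and let $D$ be the least norm of its points. The number of its points of norm at most $2D$ is at least a positive constant times $D^e$. Of these, $O(D^{e-1})$ are zeros of $F$.

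For $j\ne i$, only $O(D^{e-1}\log D)$ of these points are within $C_f\log(2+2D)$ of $H_j$. Indeed, choose an integer linear form which vanishes on $H_j$ but not on $H_i$. It takes $O(\log D)$ values at such points, and takes each value $O(D^{e-1})$ times.

So if $D$ is large, the coset contains a proper zero of norm at most $2D$ which is farther than $C_f\log(2+2D)$ from every $H_j$ with $j\ne i$. By Proposition 2, it is within that distance of $\Lambda_i$. Thus $D\le C_f\log(2+2D)$, and $D$ is bounded. ∎

**Lemma 3.** *Let $f$ be a non-zero exponential polynomial on $\mathbb Z^k$, $k\ge2$. Then there are finitely many rational hyperplanes which contain all but $O(T^{k-3/2+\varepsilon})$ of its zeros of norm at most $T$.*

*Proof.* Two distinct homomorphisms into the torsion-free group $\Gamma$ agree only on a subgroup of rank less than $k$. So Lemma 2 with $e=k-1$ handles the proper zeros.

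The other zeros are zeros of $\prod_i f_i$. Applying a suitable $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ to its coefficients shows that they are zeros of a non-zero polynomial over $\mathbb Q$. Consider the irreducible factors of this polynomial over $\mathbb Q$. Linear factors give hyperplanes. Absolutely irreducible factors of higher degree are covered by Proposition 3. The integer zeros of any remaining factor are common zeros of its conjugate factors. They lie on a variety of dimension at most $k-2$, so there are $O(T^{k-2})$ of them. ∎

## III. PROBABILISTIC STATE TRANSFER AND STATE ESTIMATION

### A. Probabilistic state transfer

We first show that the number of received packets does not decide the question, even under the assumptions of [1].

**Example 1.** Let $A=\operatorname{diag}(1,2,-3)$ and $b=(1,1,1)^\top$. Then $A^3b=7Ab-6b$, so no set $\{t,t+1,t+3\}$ is spanning. In particular,
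$$P(4)=p^4+3p^3q<\Phi_3(4).$$
This contradicts [1, Theorem 2]. Taking $B=[\,b\ \ b\,]$, or two decoupled copies of the system, contradicts the lower bound $\Phi_{n_1}(T)$ of [1, Theorem 4]. □

The next theorem shows how rare such exceptions are. For $n=1$, clearly $P(T)=\Phi_1(T)$.

**Theorem 1.** *Let $(A,b)$ be a controllable single input system with $A$ non-singular and $n\ge2$.*

1. *If $A$ is non-degenerate, then $W_\sigma$ is singular for only $O(T^{n-2})$ of the signals of length $T$ having at least $n$ non-zero entries. Moreover,*
$$0\le\Phi_n(T)-P(T)=O(T^{n-2}q^T),$$
*and hence $1-P(T)=(1+O(1/T))(1-\Phi_n(T))$.*
2. *If $A$ is degenerate, then $(1-P(T))/(1-\Phi_n(T))$ tends to infinity exponentially fast.*

*Proof.* Let $\lambda_1,\dots,\lambda_v$ be the distinct eigenvalues, with multiplicities $\nu_1,\dots,\nu_v$. By controllability, the sequences $t\mapsto\varphi A^tb$, with $\varphi$ a linear form, make up a space of dimension $n$. It therefore has the basis $t^l\lambda_i^t$, $0\le l<\nu_i$. So $\{t_1,\dots,t_n\}$ is not spanning if and only if the determinant of these sequences at $t_1,\dots,t_n$ vanishes. By Laplace expansion, this determinant is
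$$\sum_\pi\pm\prod_{j=1}^n\lambda_{\pi(j)}^{t_j}\prod_{\substack{j<j'\\ \pi(j)=\pi(j')}}(t_{j'}-t_j),\tag{4}$$
where $\pi$ ranges over the maps $\{1,\dots,n\}\to\{1,\dots,v\}$ which take each value $i$ exactly $\nu_i$ times.

Let $A$ be non-degenerate. Fix the classes and write $t_j=a_j+Ns_j$. The numbers $\lambda_i^N$ are distinct, so (4) has the form (2), with distinct homomorphisms $\chi_\pi(s)=\prod_j\lambda_{\pi(j)}^{Ns_j}$. Every zero with distinct $t_j$ is proper. We claim that $\operatorname{rank}H_{\mathcal P}\le n-2$ whenever $\mathcal P$ is a minimal partition for a zero with distinct $t_j$.

Embed $\Gamma$ in the additive group $\mathbb R$, and let $\omega_i$ be the image of $\lambda_i^N$. Suppose that some $x\in H_{\mathcal P}$ has distinct coordinates. By the rearrangement inequality, exactly one $\pi$ maximizes $\sum_j\omega_{\pi(j)}x_j$. This $\pi$ is then alone in its block, which is impossible. So $H_{\mathcal P}$ lies in the union of the hyperplanes $x_j=x_{j'}$, and hence in one of them.

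Suppose that $H_{\mathcal P}$ has rank $n-1$. Then it contains a non-zero multiple of the $l$th unit vector for each $l\ne j,j'$. So two maps in the same block agree outside $\{j,j'\}$. Every block is therefore a pair, obtained by exchanging two different values $\pi(j)$ and $\pi(j')$. If some $\nu_i\ge2$, there is a map with $\pi(j)=\pi(j')$, which is a contradiction. If all $\nu_i=1$, the sum over a pair is a non-zero multiple of $\lambda^{t_j}\mu^{t_{j'}}-\mu^{t_j}\lambda^{t_{j'}}$, for two distinct eigenvalues $\lambda,\mu$. By non-degeneracy, this vanishes only if $t_j=t_{j'}$. The claim follows.

Now repeat the proof of Lemma 2 with $e=n-2$, with $F$ replaced by $\prod_{j<j'}(t_{j'}-t_j)$, and with "proper zero" replaced by "zero at which $F\ne0$". That proof uses only that the zeros with $F\neq0$ are proper and satisfy the rank bound. It shows that all but $O(T^{n-3}\log^nT)$ of these zeros lie on finitely many flats of dimension $n-2$. Hence $\{0,\dots,T-1\}$ has $O(T^{n-2})$ non-spanning subsets of size $n$.

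A non-spanning set $S$ with $|S|\ge n$ has a subset $S'$ of size $n$ with $R(S')=R(S)$. By Proposition 1, fewer than $L$ lags $t$ satisfy $A^tb\in R(S')$. So $|S|<L$, and each $S'$ arises from at most $2^L$ sets $S$. Each such $S$ has probability $\rho^{|S|}q^T=O(q^T)$. Since $1-\Phi_n(T)$ has order $T^{n-1}q^T$, this proves part 1.

For part 2, let $\lambda_i^e=\lambda_j^e$ with $i\ne j$ and $e\ge1$. The non-zero sequence $\lambda_i^t-\lambda_j^t$ vanishes on $e\mathbb Z$, so no subset of $e\mathbb Z$ is spanning. Thus $1-P(T)\ge q^{T-\lceil T/e\rceil}$. ∎

Example 1 shows that the orders in part 1 cannot be lowered in general. To treat several inputs and degenerate matrices, we count the received packets in each class.

**Definition 4.** The *type* $\tau(S)\in\mathbb N^N$ of a finite set $S\subset\mathbb Z$ lists the number of its elements in each class. A vector $\kappa\in\mathbb N^N$ is *$U$-sufficient* if some set of type $\kappa$ is $U$-spanning. We write $|\kappa|=\sum_a\kappa_a$, and compare types entrywise.

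Any vector above a $U$-sufficient vector is $U$-sufficient. A $U$-spanning set has a $U$-spanning subset with at most $n$ elements, so every $U$-sufficient vector lies above one with $|\kappa|\le n$.

**Remark 1.** Sufficiency is a rank condition on a single matrix. Let $\gamma_1,\dots,\gamma_g$ be a basis of $\Gamma$. Form (3) with $\kappa_a$ blocks in class $a$, and replace the $s_j$ and the $\gamma_i^{s_j}$ by independent indeterminates. The Laurent monomials that occur are linearly independent as functions on $\mathbb Z^k$. By Lemma 1, a non-zero minor is non-zero at some tuple of distinct lags. Hence $\kappa$ is $U$-sufficient if and only if this symbolic matrix has rank $n$. □

**Definition 5.** A finite set $G\subset\mathbb Z$ is *$U$-generic* if the following holds. For every $G'\subset G$ and every $U$-sufficient $\kappa\ge\tau(G')$ with $|\kappa|\le n$, some $U$-spanning set of type $\kappa$ contains $G'$.

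The empty set is $U$-generic.

**Lemma 4.** *Let $G$ be $U$-generic.*

1. *If $\tau(G)$ is $U$-sufficient, then $G$ is $U$-spanning.*
2. *Let $X(G)$ be the set of $t\in\mathbb Z$ for which $G\cup\{t\}$ is not $U$-generic. Then $|X(G)|$ is bounded in terms of $n$, $N$ and $|G|$.*

*Proof.* For part 1, choose a $U$-sufficient $\kappa\le\tau(G)$ with $|\kappa|\le n$, and a subset $G'\subset G$ of type $\kappa$. The only set of type $\kappa$ containing $G'$ is $G'$ itself, so $G'$ is $U$-spanning.

For part 2, fix $G'\subset G$, a class $a$, and a $U$-sufficient $\kappa\ge\tau(G')$ with $|\kappa|\le n$ and $\kappa_a>\tau(G')_a$. Choose a $U$-spanning set $S\supset G'$ of type $\kappa$, and an element $t_0\in S\setminus G'$ in class $a$. Replace $t_0$ by a variable $t=a+Ns$. Some minor of (3) is then a non-zero exponential polynomial in $s$, and Proposition 1 bounds the number of its zeros in terms of $n$. If $t$ avoids these zeros and the set $S$, then $(S\setminus\{t_0\})\cup\{t\}$ is a $U$-spanning set of type $\kappa$ containing $G'\cup\{t\}$. There are at most $2^{|G|}N(n+1)^N$ triples $(G',a,\kappa)$, and the bound follows. ∎

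**Theorem 2.** *Let $(A,B)$ be controllable with $A$ non-singular, and let $U$ be a proper subspace. Define*
$$P_0(T)=\sum_{\kappa\ U\text{-sufficient}}\ \prod_{a=0}^{N-1}\binom{T_a}{\kappa_a}p^{\kappa_a}q^{T_a-\kappa_a}.$$
*There is an integer $K$, depending only on $n$ and $N$, such that for all $p$ and all $T\ge K$,*
$$P_0(T-K)\le P_U(T)\le P_0(T).$$
*In particular, if $N=1$ and $r$ is the least size of a spanning set, then $\Phi_r(T-K)\le P(T)\le\Phi_r(T)$.*

*Proof.* The number $P_0(T)$ is the probability that $\tau(S_\sigma)$ is $U$-sufficient. This gives the upper bound.

For the lower bound, inspect the lags $t=0,\dots,T-1$ in order, starting with $G=\emptyset$. *Skip* $t$ if $t\in X(G)$. Otherwise, add $t$ to $G$ if $t\in S_\sigma$ and $G$ has fewer than $n$ elements in the class of $t$. The set $G$ remains $U$-generic and takes at most $nN+1$ values. By Lemma 4, at most $K'$ lags are skipped, where $K'$ depends only on $n$ and $N$. Put $K=NK'$.

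Generate $S_\sigma$ from $N+1$ independent Bernoulli sequences: one for the skipped lags, and one for the unskipped lags of each class. Each lag uses the next unused term of its sequence. Which sequence $t$ uses depends only on smaller lags, so $S_\sigma$ has the correct law.

At least $T_a-K'=(T-K)_a$ terms of the sequence for class $a$ are used. Let $\kappa_a$ be the sum of its first $(T-K)_a$ terms. Then $\kappa$ is $U$-sufficient with probability $P_0(T-K)$. The final set $G$ satisfies $\tau(G)_a\ge\min(\kappa_a,n)$ for every $a$. So if $\kappa$ is $U$-sufficient, then so is $\tau(G)$, and $G\subset S_\sigma$ is $U$-spanning by Lemma 4. ∎

We now define the exponents in the main theorem.

**Definition 6.** For a proper subspace $U$, let
$$h=\max\{|J|:\ U+V_J\ne\mathbb C^n\},\qquad\theta=1-h/N,$$
and let $\mathcal J$ be the family of sets of classes attaining this maximum. Let $d$ be the largest value of $|\kappa|$ over all $J\in\mathcal J$ and all $\kappa$ which vanish on $J$ and are not $(U+V_J)$-sufficient.

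Controllability gives $h<N$. If $\delta=\max_{J\in\mathcal J}\operatorname{codim}(U+V_J)$, then
$$\lceil\delta/m\rceil\le d+1\le\delta.\tag{5}$$
The lower bound holds because each lag adds at most $m$ dimensions. For the upper bound, note that $U+V_J+V_a=\mathbb C^n$ for $J\in\mathcal J$ and $a\notin J$. So any proper subspace containing $U+V_J$ is enlarged by some lag from any prescribed class outside $J$.

For $\kappa$ vanishing on $J$, let $M_{J,\kappa}(T)$ be the number of subsets of $\{0,\dots,T-1\}$ of type $\kappa$ which are not $(U+V_J)$-spanning.

**Lemma 5.** *Let $J\in\mathcal J$, and let $\kappa$ vanish on $J$. There is a rational number $c_{J,\kappa}\ge0$ such that*
$$M_{J,\kappa}(T)=c_{J,\kappa}T^d+O(T^{d-1/2+\varepsilon}).$$

*Proof.* Put $U'=U+V_J$ and $k=|\kappa|$, and form all matrices (3) with $U'$. Call the sets being counted *bad*. We may assume $k\ge d$, since otherwise there are only $O(T^{d-1})$ sets of type $\kappa$.

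By the definition of $d$, for each list of $d+1$ classes outside $J$ we can fix a minor $f(s_1,\dots,s_{d+1})$ of (3) which is not identically zero. If $d=0$, all elements of bad sets come from the finitely many zeros of these minors, so $M_{J,\kappa}$ is eventually constant. Assume $d\ge1$.

*Step 1: almost all bad sets lie on finitely many flats.* In each bad set $S$, choose a $U'$-generic subset $G$ which is maximal under inclusion. By Lemma 4, $\tau(G)$ is not $U'$-sufficient, so $|G|\le d$. Also $S\setminus G\subset X(G)$, so each $G$ arises from only $O(1)$ bad sets. The bad sets with $|G|<d$ therefore number $O(T^{d-1})$, and we discard them.

Now let $G=\{t_1<\dots<t_d\}$ and $t_{d+1}\in S\setminus G$, and write $t_j=a_j+Ns_j$. Then $(s_1,\dots,s_{d+1})$ is a zero of the minor $f$ fixed for these classes. Apply Lemma 3 to $f$. Discard $S$ if, for some $t_{d+1}\in S\setminus G$, this zero lies on none of the resulting hyperplanes, or lies on one whose equation does not involve $s_{d+1}$. This concerns $O(T^{d-1/2+\varepsilon})$ sets $G$, and hence $O(T^{d-1/2+\varepsilon})$ sets $S$. In every remaining $S$, each element of $S\setminus G$ is given by one of finitely many rational affine functions of $(s_1,\dots,s_d)$.

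Fix a list $a_1,\dots,a_k$ in which each class $a$ occurs $\kappa_a$ times. Each set of type $\kappa$ corresponds to exactly $\prod_a\kappa_a!$ points $s\in\mathbb Z^k$ with distinct $t_j=a_j+Ns_j$. We have shown that all but $O(T^{d-1/2+\varepsilon})$ of the bad points lie on finitely many flats of dimension $d$, which do not depend on $T$.

*Step 2: counting on the flats.* Let $\Pi$ be one of these flats. We may assume that it has integer points, and these form a coset of a lattice $\Lambda$ of rank $d$. Suppose that some minor of (3) is not identically zero on this coset, or that some $t_i-t_j$ with $i\neq j$ is identically zero on it. Then $\Pi$ contains $O(T^{d-1})$ bad points, by Lemma 1. Otherwise, all but $O(T^{d-1})$ of its integer points satisfying $0\le t_j<T$ for all $j$ are bad.

We count these integer points. If $s_j$ is constant on $\Pi$, the condition on $t_j$ holds for all large $T$ or for no $T$. The other conditions differ by bounded shifts from those defining the dilation by $T/N$ of the rational polytope $(\Lambda\otimes\mathbb R)\cap[0,1]^k$. So the count is $c_\Pi T^d+O(T^{d-1})$, with $c_\Pi\ge0$ rational.

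Two distinct flats share $O(T^{d-1})$ of the points considered. Summing over the flats and dividing by $\prod_a\kappa_a!$ proves the lemma. ∎

**Theorem 3.** *Let $(A,B)$ be controllable with $A$ non-singular, and let $0<p<1$. Let $U$ be a proper subspace, with $\theta$ and $d$ as in Definition 6. The case $U=0$ gives $P(T)$.*

1. *For every $\varepsilon>0$,*
$$1-P_U(T)=\big(c(T)+O(T^{-1/2+\varepsilon})\big)\,T^dq^{\theta T},\tag{6}$$
*where $c(T)>0$ depends only on $T$ modulo $N$. If $h=0$, then $c$ is independent of $T$ and is a polynomial in $\rho$ with non-negative rational coefficients.*

2. *If $A$ is diagonalizable, the error term in (6) is $O(1/T)$. Moreover, there is a $T_0$ such that for all $T\ge T_0$,*
$$1-P_U(T)=\sum_{j=N-h}^{N}Q_j(T)\,q^{\,j\lfloor T/N\rfloor},\tag{7}$$
*where the $Q_j$ are quasi-polynomials with coefficients in $\mathbb Q[q,q^{-1}]$. Their periods and $T_0$ can be chosen independently of $p$. In particular, $\sum_TP_U(T)z^T$ is a rational function of $z$.*

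*Proof.* Any set $S$ of at least $L$ lags in class $a$ satisfies $R(S)=V_a$. Indeed, if a linear form $\varphi$ vanishes on $R(S)$, then every entry of $\varphi A^{a+Ns}B$ has at least $L$ zeros. By Proposition 1, it vanishes identically.

Let $J$ be the set of classes in which $S_\sigma$ has at least $L$ elements. Then $S_\sigma$ is $U$-spanning if and only if its part outside these classes is $(U+V_J)$-spanning. Put $T^J=\sum_{a\notin J}T_a$. Since different classes are independent, for every $T$ we have
$$1-P_U(T)=\sum_{J:\ U+V_J\ne\mathbb C^n}q^{T^J}\prod_{a\in J}\Phi_L(T_a)\ \sum_\kappa\rho^{|\kappa|}M_{J,\kappa}(T).\tag{8}$$
Here $\kappa$ ranges over the finitely many vectors which vanish on $J$ and have all entries less than $L$.

A term of (8) with $|J|<h$ is $O(T^{NL}q^{\theta T+T/N})$, which is negligible. For $J\in\mathcal J$, the product of the $\Phi_L(T_a)$ tends to $1$ exponentially fast. Lemma 5 now gives (6), with
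$$c(T)=\sum_{J\in\mathcal J}q^{T^J-\theta T}\sum_\kappa c_{J,\kappa}\,\rho^{|\kappa|}.$$
The exponent $T^J-\theta T$ depends only on $T$ modulo $N$, and it is zero if $h=0$.

To see that $c(T)>0$, take $J$ and $\kappa$ attaining $d$ in Definition 6. All entries of $\kappa$ are less than $L$, because $L$ lags in a class $a\notin J$ would span $V_a$, and $U+V_J+V_a=\mathbb C^n$. No set of type $\kappa$ is $(U+V_J)$-spanning. So $M_{J,\kappa}(T)=\prod_a\binom{T_a}{\kappa_a}$, and $c_{J,\kappa}>0$. This proves part 1.

Now let $A$ be diagonalizable. By Proposition 2, the zero set of each minor of (3) is a finite union of cosets of subgroups. Such a set is defined by linear equations and congruences. The conditions $t_i\ne t_j$ and $0\le t_j<T$ are also of the kind allowed in Proposition 4. So every $M_{J,\kappa}$ in (8) is eventually a quasi-polynomial with rational coefficients, and it does not depend on $p$. This forces the error in Lemma 5 to be $O(T^{d-1})$, and hence the error in (6) to be $O(1/T)$.

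Finally, substitute
$$\Phi_L(T_a)=1-q^{T_a}\sum_{i<L}\binom{T_a}{i}\rho^i$$
in (8) and expand. Since $T_a-\lfloor T/N\rfloor$ is periodic, we obtain (7). ∎

**Corollary 1.** *Let $(A,B)$ be controllable with $A$ non-singular, and let $U=0$.*

1. *If $m=1$, then $d=\max_{J\in\mathcal J}\operatorname{codim}V_J-1$.*
2. *If $A$ is non-degenerate, then $\theta=1$ and $\lceil n/m\rceil\le d+1\le n_1$.*
3. *If $A$ is non-degenerate and diagonalizable, then $q^{-T}(1-P(T))$ is, for large $T$, a quasi-polynomial of degree $d$ with constant leading coefficient. This applies in particular under the assumptions of [1].*

*Proof.* Part 1 follows from (5).

Let $A$ be non-degenerate, and let a linear form $\varphi$ vanish on $V_a$. Then $\varphi A^tB$ has infinitely many zeros. So $\varphi=0$, by Proposition 1 and controllability. Thus $h=0$, and (5) gives $d+1\ge\lceil n/m\rceil$.

Next consider multiplication by $A$ on the algebra $\mathbb C[A]$, with the identity matrix as the only input vector. This is a controllable non-degenerate system of dimension $n_1$, with the same $N$. By (5), every $\kappa$ with $|\kappa|=n_1$ is the type of a set $S$ for which the powers $A^t$, $t\in S$, span $\mathbb C[A]$. Then $R(S)=\mathbb C^n$, so $d<n_1$. This proves part 2.

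Part 3 follows from part 2 and Theorem 3. ∎

**Remark 2.** For generic diagonal $A$, the number $d$ has a combinatorial formula. Fix $B$ with no zero row, let $B_I$ consist of the rows indexed by $I$, and put
$$r=\max_{I\ne\emptyset}\big\lceil |I|/\operatorname{rank}B_I\big\rceil .$$
Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $t_1,\dots,t_k\ge0$ be distinct. Expand a minor of $[A^{t_1}B\ \cdots\ A^{t_k}B]$ along its column blocks. The terms correspond to ordered partitions $(I_1,\dots,I_k)$ of the rows, and they carry the distinct monomials $\prod_j\prod_{i\in I_j}\lambda_i^{t_j}$.

So some minor is a non-zero polynomial in $\lambda$ if and only if the rows of $B$ can be split into $k$ linearly independent sets. By the matroid partition theorem [12], this holds if and only if $k\ge r$. Hence, for $\lambda$ outside a countable union of proper algebraic sets, $d=r-1$ and $P(T)=\Phi_r(T)$ for all $T$. □

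We now remove Assumption 2.

**Corollary 2.** *Let $(A,B)$ be controllable with $A$ singular. Then $P(T)$ tends to a limit $P(\infty)\in(0,p]$, which is a polynomial in $p$. The difference $P(\infty)-P(T)$ either vanishes for all $T\ge n$, or has the form of the right side of (6) for some $\theta>0$, $d\geq 0$ and positive periodic $c$. If $A$ is diagonalizable on $\operatorname{im}A^n$, then $\sum_TP(T)z^T$ is rational.*

*Proof.* Let $\mathcal X=\operatorname{im}A^n$. The pair $(A|_{\mathcal X},A^nB)$ is controllable on $\mathcal X$, and its state matrix is non-singular. Write $P'_U$ for its probabilities, with $P'_{\mathcal X}=1$.

Lags $t\ge n$ contribute only vectors in $\mathcal X$. Conditioning on $S_0=S_\sigma\cap\{0,\dots,n-1\}$ therefore gives, for $T\ge n$,
$$P(T)=\sum_{S_0:\ R(S_0)+\mathcal X=\mathbb C^n}p^{|S_0|}q^{n-|S_0|}\,P'_{R(S_0)\cap\mathcal X}(T-n).$$
The full set $\{0,\dots,n-1\}$ occurs in this sum. Every $S_0$ that occurs contains $0$, because $\operatorname{im}A\ne\mathbb C^n$. Now apply Theorem 3 to each term with $R(S_0)\cap\mathcal X\neq\mathcal X$. The weights are positive, so the leading terms do not cancel. ∎

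The next two examples show that Theorem 3 is sharp.

**Example 2.** Let $A=\operatorname{diag}(1,-1,2,-2)$ and $b=(1,1,1,1)^\top$. Here $N=2$ and $\mathbb C^4=V_0\oplus V_1$. A set is spanning if and only if it contains two even and two odd lags. Thus $P(T)=\Phi_2(\lceil T/2\rceil)\Phi_2(\lfloor T/2\rfloor)$, with $\theta=1/2$ and $d=1$. We get $c(T)=\rho$ for even $T$, and $c(T)=\rho(q^{1/2}+q^{-1/2})/2$ for odd $T$. So $c$ need not be constant. □

**Example 3.** Let $E_0+\alpha E_1+\beta E_2$ be the $5\times5$ Sylvester matrix of the polynomials $3v^2+v+\alpha$ and $2v^3-2v^2+\beta$ in $v$. It is singular if and only if they have a common root, that is, if and only if
$$t^3+\alpha t+\beta=(t-2v)\big((t+v)^2-v\big)\quad\text{for some }v\in\mathbb C.\tag{9}$$
Let $\mathcal Y$ be the space of triples $(y,z,w)$ of $\mathbb C^5$-valued polynomials in $t$, of degrees at most $3,4,3$ respectively, such that
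$$z'''=4y'',\qquad w'''=3(4y'-z''),$$
$$E_0y'''+E_1w'''+2E_2\big(4y-z'-\tfrac13w''\big)=0.\tag{10}$$
This space is invariant under all translations of $t$.

Take the dual of $\mathcal Y$ as the state space. Let $A$ be the transpose of translation by $1$, and let the $15$ columns of $B$ be the evaluations of the components at $0$. Then $A$ is unipotent, so $N=1$. A set $S$ is spanning if and only if no non-zero element of $\mathcal Y$ vanishes on $S$.

*Four lags always span.* If $(y,z,w)$ vanishes at four points, then $y=w=0$. So $z'''=0$, and $z=0$. In particular, $(A,B)$ is controllable.

*Two lags never span.* There are $65$ coefficients, and the first equation imposes at most $10$ conditions. For each later equation, the difference of its two sides is constant in $t$ by the preceding equation, so it imposes at most $5$ conditions. Hence $\dim\mathcal Y\ge45>30$.

*Three lags.* Translate $t_1,t_2,t_3$ to have sum zero, and write $g=\prod_j(t-t_j)=t^3+\alpha t+\beta$. The solutions of the first two equations which vanish at these points are
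$$y=g\xi,\qquad z=tg\xi,\qquad w=\alpha g\xi,\qquad\xi\in\mathbb C^5.$$
For these solutions, $4y-z'=(2\alpha t+3\beta)\xi$. So (10) becomes $6(E_0+\alpha E_1+\beta E_2)\xi=0$. By (9), the triple fails to span if and only if $3(t_1-t_2)^2=2(2t_3-t_1-t_2)$ for some labeling. The integer triples with this property are $\{x-u,\ x+u,\ x+3u^2\}$ with $u\ge1$.

Therefore
$$1-P(T)=q^T\Big(1+\rho T+\rho^2\binom T2+\rho^3\sum_{u\ge1}\max(T-3u^2-u,\,0)\Big).$$
Here $d=2$, and the last sum is asymptotic to $2(T/3)^{3/2}$. So the error term in (6) has exact order $T^{-1/2}$.

The second difference of the last sum is the indicator function of the numbers $3u^2+u$. It has arbitrarily long runs of zeros and is not eventually zero, so it satisfies no linear recurrence. Hence $\sum_TP(T)z^T$ is not rational. □

### B. Probabilistic state estimation

Consider $x(t+1)=Ax(t)$, where the output $y(t)=Cx(t)$ is received only when $\sigma(t)=1$. The outputs received before time $T$ determine $x(0)$ if and only if
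$$W^o_\sigma=\sum_{t=0}^{T-1}\sigma(t)(A^*)^tC^*CA^t$$
is non-singular. This is the controllability Gramian of $(A^*,C^*)$ for the reversed signal, which has the same law as $\sigma$. So for every observable pair $(C,A)$, the results of Section III-A, applied to $(A^*,C^*)$ with the same hypotheses on $A$, give the probability of exact estimation of $x(0)$.

## IV. PROBABILISTIC MEASURES FOR OPTIMAL ACTUATOR/SENSOR PLACEMENT

Let $A$ be non-singular. Suppose that finitely many input matrices $B$ are available, each making the system controllable and each with its own loss probability.

**Definition 7.** The *reliability measure* of a candidate is the triple $(q^\theta,d,c)$ from Theorem 3 with $U=0$.

By (6), the candidate with the smaller value of $q^\theta$ fails less often over all sufficiently long horizons. A tie is decided by the smaller $d$. If $d$ ties as well, the ratio of the failure probabilities is asymptotic to the ratio of the factors $c$. By Section III-B, the same rule applies to sensors.

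**Example 4.** Let $A=\operatorname{diag}(1,2,3,4)$ and $b=(1,1,1,1)^\top$, and let $e_1,\dots,e_4$ be the unit vectors. Consider, with a common value of $p$,
$$B_1=[\,e_1+e_2\ \ \ e_3+e_4\,],\qquad B_2=[\,b\ \ Ab\,],\qquad B_3=[\,e_1+e_2+e_3\ \ \ e_4\,].$$
All three have the same exponential rate, and the bounds of [1] are the same for all three.

Generalized Vandermonde matrices with distinct positive nodes are non-singular, by Descartes' rule of signs. So a set $S$ is spanning for $B_1$ exactly when $|S|\ge2$, for $B_2$ exactly when $|S\cup(S+1)|\ge4$, and for $B_3$ exactly when $|S|\ge3$. For $T\ge1$, this gives the following values.

| | $q^{-T}(1-P(T))$ | $d$ | $c$ |
|---|---|---|---|
| $B_1$ | $1+\rho T$ | $1$ | $\rho$ |
| $B_2$ | $1+\rho T+\rho^2(T-1)$ | $1$ | $\rho+\rho^2$ |
| $B_3$ | $1+\rho T+\rho^2\binom T2$ | $2$ | $\rho^2/2$ |

Thus $B_1$ is the best choice. Asymptotically, $B_2$ fails $1/q$ times as often as $B_1$, which is a factor of ten when $p=0.9$. So with several inputs, exceptional signals can change the leading constant even for non-degenerate $A$. By Theorem 1, this cannot happen with one input. □

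## V. CONCLUSION AND FUTURE WORK

For independent dropouts, we obtained the sharp asymptotic form of the probability of state transfer for every controllable system, and of state estimation for every observable system. For diagonalizable $A$, this probability has an exact closed form for large $T$.

The exponents $\theta$ and $d$ are given by rank conditions. Our proofs do not give an algorithm for the constants $c_{J,\kappa}$ or a bound for the time $T_0$, because they use Proposition 2 without an explicit constant. Making these quantities effective is a natural next problem. Two others are the extension to channels with memory and the analogous asymptotics for the energy of a state transfer.

## REFERENCES

[1] A. S. A. Dilip, *Probabilistic state transfer, estimation and measures for optimal actuator/sensor placement for linear systems with packet dropouts*, arXiv:1903.00456, 2019.

[2] R. M. Jungers, A. Kundu and W. P. M. H. Heemels, *Observability and controllability analysis of linear systems subject to data losses*, IEEE Transactions on Automatic Control, vol. 63, pp. 3361–3376, 2018.

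[3] S. Y. Park and A. Sahai, *Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling*, arXiv:1308.6107, 2013.

[4] E. R. Rohr, D. Marelli and M. Fu, *Kalman filtering with intermittent observations: on the boundedness of the expected error covariance*, IEEE Transactions on Automatic Control, vol. 59, pp. 2724–2738, 2014.

[5] D. Marelli, T. Sui, E. Rohr and M. Fu, *Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations*, Automatica, vol. 99, 2019; arXiv:1806.08098.

[6] I. Krauss, V. G. Lopez and M. A. Müller, *Sample-based observability of linear discrete-time systems*, Proceedings of the 61st IEEE Conference on Decision and Control, 2022.

[7] H. P. Schlickewei and C. Viola, *Generalized Vandermonde determinants*, Acta Arithmetica, vol. 95, pp. 123–137, 2000.

[8] W. M. Schmidt, *The zero multiplicity of linear recurrence sequences*, Acta Mathematica, vol. 182, pp. 243–282, 1999.

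[9] M. Laurent, *Équations diophantiennes exponentielles*, Inventiones Mathematicae, vol. 78, pp. 299–327, 1984; and *Équations exponentielles-polynômes et suites récurrentes linéaires, II*, Journal of Number Theory, vol. 31, pp. 24–53, 1989.

[10] J. Pila, *Density of integral and rational points on varieties*, Astérisque, no. 228, pp. 183–187, 1995.

[11] K. Woods, *Presburger arithmetic, rational generating functions, and quasi-polynomials*, Journal of Symbolic Logic, vol. 80, pp. 433–449, 2015.

[12] J. Edmonds, *Minimum partition of a matroid into independent subsets*, Journal of Research of the National Bureau of Standards, vol. 69B, pp. 67–72, 1965.
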